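# Double-Regularization Proximal Methods with Arbitrary Stepsizes: Exact Convergence Conditions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities over a closed convex set in a Hilbert space, assuming that a solution exists and that the operator plus the normal cone map is maximal monotone. Silva and Eckstein proved that double-regularization proximal methods solve such problems on finite-dimensional boxes, provided the stepsizes are bounded away from zero and the quadratic weight $\mu$ exceeds 1, or equals 1 under extra hypotheses. We allow every $\mu\ge1$, summable errors, and every regularization obeying a coordinate-free form of their derivative bounds, and prove weak convergence whenever the squared stepsizes have an infinite sum. Under a well-posedness condition that their methods satisfy, we prove more. For each problem and each sequence of positive stepsizes, all runs converge weakly to a solution if and only if all runs of the classical proximal point algorithm do, and we determine when this happens. Over the whole problem class, neither parameter condition can be weakened: square-summable stepsizes fail in the plane, and for all other stepsizes the log-quadratic method with $0<\mu<1$ is unbounded on one fixed linear problem in $L^2(\mathbb R)$. We apply the results to a smooth multiplier method for monotone semidefinite complementarity problems.

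**Keywords:** proximal algorithms, variational inequalities, stepsizes, complementarity

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty closed convex set with normal cone map $N_C$, and $T$ a maximal monotone operator on $H$. Our subject is the variational inequality

$$0\in A(x)\stackrel{\rm def}{=}T(x)+N_C(x),\tag{1}$$

whose solution set we denote by $Z$. One regularity condition is in force throughout:

**Assumption 1.1.** $A$ is maximal monotone.

It holds, for instance, if $\operatorname{dom}T\cap\operatorname{int}C\neq\emptyset$. When $C$ is a self-dual cone and $F$ is continuous and monotone, the choices $T=F$ and $T=F^{-1}$ give the primal and dual forms of the complementarity problem

$$x\in C,\qquad F(x)\in C,\qquad\langle F(x),x\rangle=0.\tag{2}$$

In its exact form, a *proximal method using double regularization* (PMDR) for (1) is a recursion

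$$0\in\alpha_kT(x^k)+\nabla_1D(x^k,x^{k-1})+\mu(x^k-x^{k-1}),\tag{3}$$

in which $D(\cdot,y)$ acts as a barrier for $C$. The normal cone is thus absent from the subproblems, and the associated multiplier methods can be smooth.

Methods of this kind originate with the log-quadratic kernel of Auslender, Teboulle and Ben-Tiba [2, 3]. Silva and Eckstein [20] treated general separable distances on a box in $\mathbb R^n$ whose derivatives lie between two explicit bounds. Their main result [20, Proposition 3.6] gives convergence when $\mu>1$, $\inf_k\alpha_k>0$, and the errors $e^k$ in (3) make both $\sum\|e^k\|$ and $\sum\langle e^k,x^k\rangle$ convergent. They also cover $\mu=1$ on the orthant [20, Proposition 3.10], under further conditions that exclude the log-quadratic kernel. Later papers [8, 12] developed relative error criteria, which we do not consider.

More is known about the classical proximal point algorithm [18], which iterates the resolvents $J_{\alpha_k}=(I+\alpha_kA)^{-1}$. Brézis and Lions [6] proved its weak convergence when $Z\ne\emptyset$ and $\sum\alpha_k^2=\infty$. For stepsizes that are square summable but not summable, its asymptotic behavior is that of the differential inclusion

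$$\dot u(t)\in-A(u(t));\tag{4}$$

see [15] and [16, Section 8]. These results use the nonexpansiveness of resolvents and the monotone decrease of the residuals. Neither property is provided by the hypotheses on (3).

Part of the gap can be closed with existing tools. By (6) below, an exact PMDR step is a hybrid proximal extragradient step [21] with tolerance $\sigma^2=2/(1+\mu)$. For $\mu>1$ and $\inf\alpha_k>0$, weak convergence of the exact method in Hilbert space therefore follows from [21, 22]. For $\mu>1$ and $\sum\alpha_k^2=\infty$, the estimates of [14] give a subsequence with vanishing residuals. This suffices in $\mathbb R^n$, but does not control all weak cluster points in infinite dimension. These arguments all rest on the finiteness of $\sum\|x^k-x^{k-1}\|^2$, and we will see that this sum can be infinite when $\mu=1$.

We prove three things, assuming $Z\neq\emptyset$ and $\sum\|e^k\|<\infty$. The main result, Theorem 3.10, says that for $\mu\ge1$ every PMDR sequence converges weakly to a solution in each of the following cases:

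- $\sum\alpha_k^2=\infty$;
- $\sum\alpha_k=\infty$ and all trajectories of (4) converge weakly;
- every point of $\operatorname{dom}A$ is a solution.

If the method is well posed in the sense of Assumption 2.2, there are no other cases. Whether all runs converge then does not depend on the regularization, and the answer is the same as for the classical algorithm. The theorem contains Propositions 3.6 and 3.10 of [20].

Second, convergence for all problems and regularizations holds if and only if $\mu\ge1$ and $\sum\alpha_k^2=\infty$ (Corollary 4.3). Our counterexample for $\mu<1$ is infinite-dimensional, and we make no claim about the threshold for $\mu$ in a fixed finite dimension. Third, the log-quadratic penalty formula, read as a matrix formula, gives a multiplier method on the semidefinite cone to which the theorem applies.

The convergence proofs use an induction over pairs of iteration indices, an idea of Crandall and Liggett [11] and Kobayashi [13]. Related recursions give asymptotic regularity of averaged nonexpansive iterations [4, 10]. We observe that such an induction works for *squared* distances between PMDR iterates, without nonexpansiveness, and we construct a comparison function that handles arbitrary stepsizes.

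Section 2 defines the method and Section 3 proves the main theorem. Section 4 gives the counterexamples, and Section 5 the multiplier method.

## 2. Double regularizations on convex sets

Only the derivative of $D$ enters (3), so we work with it directly and do not require it to be a gradient.

**Definition 2.1.** Let $\mu>0$ and $\emptyset\ne C^\circ\subseteq C$. Let $R$ assign a possibly empty subset of $H$ to each point of $C^\circ\times C^\circ$. We call $\tilde R(x,y)=R(x,y)+\mu(x-y)$ a *double regularization* if

$$\langle z-x,g\rangle\le\langle z-y,x-y\rangle\qquad\forall\,x,y\in C^\circ,\ g\in R(x,y),\ z\in C.\tag{5}$$

It is *coercive* if $C^\circ=\operatorname{int}C$ and each $\tilde R(\cdot,y)$ is maximal monotone with domain $\operatorname{int}C$.

An equivalent form of the inequality in (5) is

$$\langle z-x,\;g-(x-y)\rangle\le\|x-y\|^2.\tag{6}$$

Two instances should be kept in mind. First, let $C$ be a box with sides $[a_i,b_i]\cap\mathbb R$ and let $R(x,y)_i=d_i'(x_i,y_i)$. Assumption 2.3 of [20] reads

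$$\frac{(x_i-y_i)(y_i-a_i)}{x_i-a_i}\le d_i'(x_i,y_i)\le\frac{(x_i-y_i)(b_i-y_i)}{b_i-x_i},$$

with limits taken at infinite endpoints. These bounds imply (5), by summing [20, Lemma 3.3] over $i$. The full distances of [20] are closed, convex and essentially smooth in the first argument, so their gradients are maximal monotone with domain $\operatorname{int}C$ [17, Theorem 26.1]. All the regularizations of [20] are therefore coercive double regularizations in our sense.

Second, the *classical regularization* $R(x,y)=x-y+N_C(x)$, with $C^\circ=C$, clearly satisfies (6).

**Proximal method using double regularization (PMDR):** Fix a double regularization $\tilde R$ and arbitrary stepsizes $\alpha_k>0$.

1. **Initialization:** Choose $x^0\in C^\circ$.
2. **Iteration:** For $k=1,2,\dots$, find $x^k\in C^\circ$ and $e^k\in H$ with
$$e^k\in\alpha_kT(x^k)+\tilde R(x^k,x^{k-1}).\tag{7}$$

A *PMDR sequence* is a sequence satisfying (7) with $\sum\|e^k\|<\infty$. It is *exact* if $e^k\equiv0$. For the classical regularization, (7) says that $x^k=J_{\alpha_k/(1+\mu)}\big(x^{k-1}+e^k/(1+\mu)\big)$.

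Our sufficient conditions apply to every PMDR sequence. To prove necessity, we must know that enough such sequences exist.

**Assumption 2.2.**

2.2.1. For all $y\in C^\circ$ and $\alpha>0$, some $x\in C^\circ$ satisfies $0\in\alpha T(x)+\tilde R(x,y)$.

2.2.2. $R(y,y)\neq\emptyset$ for all $y\in C^\circ$, and $\operatorname{dom}T\cap C^\circ$ is dense in $\operatorname{dom}A$.

We collect the standard facts that we use; see [5] and [16].

**Proposition 2.3.** *Let $U,V$ be maximal monotone operators on $H$.*

1. *For $\lambda>0$, $(I+\lambda U)^{-1}$ is nonexpansive and defined on all of $H$. The sets $U^{-1}(0)$ and $\overline{\operatorname{dom}U}$ are closed and convex, and the graph of $U$ is sequentially weak–strong closed. If $U^{-1}$ maps bounded sets to bounded sets, then $U$ is onto.*
2. *A continuous monotone map defined on all of $H$ is maximal. The sum $U+V$ is maximal if $\operatorname{dom}U\cap\operatorname{int}\operatorname{dom}V\ne\emptyset$. The sum $U+N_C$ is maximal if $(I+\lambda U)^{-1}C\subseteq C$ for all $\lambda>0$.*
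3. *If $p^*\in A(p)$, then (4) has a unique locally absolutely continuous solution $u_p$ on $[0,\infty)$ with $u_p(0)=p$, called a trajectory. It is Lipschitz with constant $\|p^*\|$, and $u_p(t)=\lim_{N\to\infty}J_{t/N}^Np$ for $t>0$.*
4. *(Opial) Suppose $Z\ne\emptyset$, $\|x^k-z\|$ converges for each $z\in Z$, and all weak cluster points of $\{x^k\}$ lie in $Z$. Then $\{x^k\}$ converges weakly to a point of $Z$.*

**Lemma 2.4.** *Assumption 2.2 holds for the classical regularization. If $\operatorname{dom}T\cap\operatorname{int}C\neq\emptyset$, it holds for every coercive double regularization.*

**Proof:** The first claim follows from the existence of resolvents. For the second, fix $q\in\operatorname{dom}T\cap\operatorname{int}C$ and $q^*\in T(q)$. The operator $U=\alpha T+\tilde R(\cdot,y)$ is maximal monotone. By (5) and monotonicity of $T$, every $w\in U(x)$ satisfies

$$\langle x-q,w\rangle\ge\alpha\langle x-q,q^*\rangle-\langle q-y,x-y\rangle+\mu\langle x-q,x-y\rangle.$$

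The right side grows like $\mu\|x\|^2$. Hence $U^{-1}$ is bounded on bounded sets, and $U$ is onto.

Coercivity gives $R(y,y)\neq\emptyset$. If $p\in\operatorname{dom}A$ and $0<s<1$, then $(1-s)p+sq$ lies in $\overline{\operatorname{dom}T}\cap\operatorname{int}C$, and so in the closure of $\operatorname{dom}T\cap\operatorname{int}C$. Letting $s\downarrow0$ proves density. □

## 3. Convergence analysis

In this section, $\mu\ge1$ and $\{x^k\}$ is a PMDR sequence. Let $v^k\in T(x^k)$ be the element used in (7), and set

$$\lambda_k=\frac{\alpha_k}{1+\mu},\qquad\eta_k=\frac{\|e^k\|}{1+\mu},\qquad t_k=\sum_{i=1}^k\lambda_i,\qquad\tau_k=\sum_{i=1}^k\lambda_i^2,\qquad E_k=\sum_{i>k}\eta_i.$$

Note that $E_k\to0$. The first three lemmas serve for both of the stepsize regimes treated below.

**Lemma 3.1.** *For $k\ge1$, $z\in C$ and $p^*\in A(p)$,*

$$\lambda_k\langle v^k,x^k-z\rangle\le\tfrac12\|x^{k-1}-z\|^2-\tfrac12\|x^k-z\|^2+\eta_k\|x^k-z\|,\tag{8}$$

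$$\lambda_k\langle p^*,x^k-p\rangle\le\tfrac12\|x^{k-1}-p\|^2-\tfrac12\|x^k-p\|^2+\eta_k\|x^k-p\|,\tag{9}$$

$$\|x^k-p\|\le\|x^{k-1}-p\|+2\lambda_k\|p^*\|+2\eta_k.\tag{10}$$

*In particular, $\|x^k-z\|$ converges for each $z\in Z$.*

**Proof:** As in [20, Lemma 3.4], expanding the inner products after applying (5) gives, for $g\in R(x,y)$,

$$\langle z-x,g+\mu(x-y)\rangle\le\frac{\mu+1}2\big(\|y-z\|^2-\|x-z\|^2\big)-\frac{\mu-1}2\|x-y\|^2.$$

Drop the last term, substitute (7), and divide by $1+\mu$ to obtain (8). Since $v^k\in A(x^k)$, monotonicity turns (8) with $z=p$ into (9).

For nonnegative numbers, $a^2\le b^2+ca$ implies $a\le b+c$, so (9) implies (10). With $p=z\in Z$ and $p^*=0$, (10) says that $\|x^k-z\|+2E_k$ is nonincreasing. □

Now let $\{\hat x^l\}$ be a second PMDR sequence for the same problem, also with weight at least 1. Its regularization, stepsizes and errors may be different, and we mark its data with hats. For a function $h$ of two indices, define

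$$Lh(j,l)=\frac{h(j,l)-h(j-1,l)}{\lambda_j}+\frac{h(j,l)-h(j,l-1)}{\hat\lambda_l}.$$

**Lemma 3.2.** *Let $m,\hat m\ge0$, and let $G$ be a set of index pairs $(j,l)$ with $j\ge m$, $l\ge\hat m$ and $\|x^j-\hat x^l\|\le M$. Let $h:G\to\mathbb R$ be such that each $(j,l)\in G$ satisfies at least one of the following:*

(a) $\|x^j-\hat x^l\|^2\le h(j,l)$;

(b) *$(j-1,l)$ and $(j,l-1)$ belong to $G$, and $Lh(j,l)\ge0$.*

*Then $\|x^j-\hat x^l\|^2\le h(j,l)+2M(E_m+\hat E_{\hat m})$ on all of $G$.*

**Proof:** Put $\rho(j,l)=\|x^j-\hat x^l\|^2$ and

$$w(j,l)=\rho(j,l)-h(j,l)-2M\Big(\sum_{m<i\le j}\eta_i+\sum_{\hat m<i\le l}\hat\eta_i\Big).$$

It suffices to prove $w\le0$. This is immediate at pairs satisfying (a).

At a pair satisfying (b), apply (8) to $x^j$ with $z=\hat x^l$, and to $\hat x^l$ with $z=x^j$. Dividing by the respective stepsizes and adding,

$$0\le\langle v^j-\hat v^l,x^j-\hat x^l\rangle\le-\tfrac12L\rho(j,l)+M\Big(\frac{\eta_j}{\lambda_j}+\frac{\hat\eta_l}{\hat\lambda_l}\Big).$$

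Hence $Lw(j,l)\le0$. This means that $w(j,l)$ is at most a convex combination of $w(j-1,l)$ and $w(j,l-1)$. Induction on $j+l$ completes the proof. □

The next lemma converts slow motion of the iterates into a small resolvent residual.

**Lemma 3.3.** *Suppose $t_k\to\infty$, and let $\epsilon,\beta>0$. If there is an $m$ such that*

$$\|x^l-x^j\|^2\le\epsilon^2\max\Big\{1,\frac{t_l-t_j}\beta\Big\}\qquad\text{whenever }m\le j\le l,\tag{11}$$

*then $\|x^l-J_\beta x^l\|\le4\epsilon$ for all sufficiently large $l$.*

**Proof:** Increase $m$ so that $E_m\le\epsilon$, and take any $l$ with $t_l-t_m\ge\beta$. Let $j\ge m$ be the largest index with $t_l-t_j\ge\beta$, and set

$$r=\frac{t_l-t_j}\beta\ge1,\qquad p=J_\beta x^l,\qquad p^*=\frac{x^l-p}\beta\in A(p),\qquad d=\|x^l-p\|.$$

For $j<i\le l$, (11) gives $\|x^i-x^l\|\le\epsilon$. Thus $\langle p^*,x^i-p\rangle\ge(d^2-\epsilon d)/\beta$ and $\|x^i-p\|\le d+\epsilon$. Also $\|x^j-p\|\le d+\epsilon\sqrt r$. Summing (9) over $j<i\le l$,

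$$r(d^2-\epsilon d)\le\epsilon d\sqrt r+\tfrac12\epsilon^2r+\epsilon(d+\epsilon).$$

Dividing by $r\ge1$ yields $d^2\le3\epsilon d+\frac32\epsilon^2$, and so $d\le4\epsilon$. □

### 3.1. Analysis of the case $\sum\alpha_k^2=\infty$

We compare the sequence with itself. The comparison function must vanish on the diagonal $j=l$ and decay as $\tau_j$ grows. For $s,\tau\ge0$, define

$$f(s,\tau)=\frac s{\sqrt{s^2+\tau}},\qquad\text{with }f(0,0)=0.$$

**Lemma 3.4.** *If $0<b\le s$, $s^2<\tau$ and $0<a\le\sqrt\tau$, then*

$$\frac{f(s,\tau)-f(s+a,\tau-a^2)}a+\frac{f(s,\tau)-f(s-b,\tau)}b\ge0.$$

**Proof:** The function $f(\cdot,\tau)$ is concave on $[0,\infty)$, with derivative $c=\tau(s^2+\tau)^{-3/2}$ at $s$. The second quotient is therefore at least $c$.

Next, $f(s+a,\tau-a^2)=\phi(a)$, where $\phi(a)=(s+a)(s^2+\tau+2sa)^{-1/2}$. For $a\ge0$,

$$\phi'(a)=\frac{\tau+sa}{(s^2+\tau+2sa)^{3/2}},\qquad\phi''(a)=\frac{s(s^2-2\tau-sa)}{(s^2+\tau+2sa)^{5/2}}\le0.$$

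The first quotient is therefore at least $-\phi'(0)=-c$. □

**Lemma 3.5.** *If $\{x^k\}$ has diameter at most $M$, then for $m\le j\le l$,*

$$\|x^l-x^j\|^2\le\sqrt2\,M^2f(t_l-t_j,\ \tau_j-\tau_m)+4ME_m.$$

**Proof:** Apply Lemma 3.2 with $\hat x^l=x^l$, $\hat m=m$, $G=\{(j,l):m\le j\le l\}$ and $h(j,l)=\sqrt2M^2f(s,\tau)$, where $s=t_l-t_j$ and $\tau=\tau_j-\tau_m$.

Alternative (a) holds if $j=l$. It also holds if $j<l$ and $s^2\ge\tau$, because then $h(j,l)\ge M^2$. At all other pairs $0<s^2<\tau$, so $m<j<l$. Alternative (b) then follows from Lemma 3.4 with $a=\lambda_j$ and $b=\lambda_l$. □

**Proposition 3.6.** *Let $\mu\ge1$ and $\sum\alpha_k^2=\infty$. If $Z\ne\emptyset$, every PMDR sequence converges weakly to a point of $Z$. If $Z=\emptyset$, every PMDR sequence is unbounded.*

**Proof:** We have $\tau_k\to\infty$, and hence $t_k\to\infty$. Suppose $\{x^k\}$ has finite diameter $M$, and let $\epsilon>0$. Choose $m_0$, and then $m>m_0$, so that

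$$4ME_{m_0}\le\frac{\epsilon^2}2,\qquad\frac{\sqrt2M^2}{\sqrt{\tau_m-\tau_{m_0}}}\le\frac{\epsilon^2}2.$$

Since $f(s,\tau)\le s/\sqrt\tau$, Lemma 3.5 applied from the index $m_0$ gives $\|x^l-x^j\|^2\le\frac12\epsilon^2(t_l-t_j+1)$ for $m\le j\le l$. Thus (11) holds with $\beta=1$.

As $\epsilon$ was arbitrary, Lemma 3.3 gives $x^k-J_1x^k\to0$. Since $x^k-J_1x^k\in A(J_1x^k)$ and the graph of $A$ is weak–strong closed, every weak cluster point of $\{x^k\}$ belongs to $Z$.

In particular, a bounded PMDR sequence can exist only if $Z\neq\emptyset$. If $Z\ne\emptyset$, Lemma 3.1 gives boundedness, and Opial's lemma gives convergence. □

### 3.2. Analysis of the case $\sum\alpha_k^2<\infty$

We now compare the iterates with trajectories. We have no bound on $\|v^k\|$, so we first approximate the late iterates by points at which $A$ has elements of uniformly bounded norm.

**Lemma 3.7.** *Suppose $\{x^k\}$ is bounded and $t_k\to\infty$. For each $\epsilon>0$ there is a $\beta>0$ such that $\|x^k-J_\beta x^k\|\le4\epsilon$ for all sufficiently large $k$.*

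**Proof:** Let $M$ be the diameter of the sequence. Choose $m\ge1$ with $6ME_m\le\epsilon^2/2$. On $G=\{(j,l):m\le j\le l\}$, put

$$h(j,l)=2M\|v^m\|(t_l-t_j)+2ME_m.$$

We again use Lemma 3.2 with $\hat x^l=x^l$ and $\hat m=m$. Summing (9) with $(p,p^*)=(x^m,v^m)$ gives $\|x^l-x^m\|^2\le h(m,l)$. So (a) holds when $j=m$, and it is trivial when $j=l$. At the other pairs $Lh=0$, and (b) holds. Therefore

$$\|x^l-x^j\|^2\le2M\|v^m\|(t_l-t_j)+\epsilon^2/2\qquad\text{on }G.$$

This implies (11) for any $\beta>0$ with $2M\|v^m\|\beta\le\epsilon^2/2$, and Lemma 3.3 applies. □

The next estimate is a PMDR counterpart of Kobayashi's inequality [13], and uses his quadratic comparison function.

**Lemma 3.8.** *Let $z\in Z$, $p^*\in A(p)$ and $M\ge\|p-z\|+\sup_k\|x^k-z\|$. For $k\ge m\ge0$,*

$$\|x^k-u_p(t_k-t_m)\|^2\le2\big(\|x^m-p\|+2E_m\big)^2+8\|p^*\|^2(\tau_k-\tau_m)+2ME_m.\tag{12}$$

**Proof:** The case $k=m$ is clear, so let $k>m$. Fix $N\ge1$, and set $\gamma=(t_k-t_m)/N$ and $\hat x^l=J_\gamma^lp$. This is an exact PMDR sequence for the classical regularization, with $\hat\lambda_l=\gamma$. Since $\|\hat x^l-z\|\le\|p-z\|$, we have $\|x^j-\hat x^l\|\le M$ for all $j,l$.

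Let $\delta=\|x^m-p\|+2E_m$. On $G=\{(j,l):j\ge m,\ l\ge0\}$, write $s=t_j-t_m-l\gamma$ and define

$$h(j,l)=2\delta^2+8\|p^*\|^2\big(s^2+\tau_j-\tau_m+l\gamma^2\big).$$

If $l=0$ or $j=m$, then (10), applied to the first or the second sequence respectively, gives $\|x^j-\hat x^l\|\le\delta+2\|p^*\||s|$. So alternative (a) of Lemma 3.2 holds there. At the other pairs, $Lh=8\|p^*\|^2(2s-2s)=0$, so (b) holds.

Apply Lemma 3.2 at $(j,l)=(k,N)$, where $s=0$, and let $N\to\infty$. Then $N\gamma^2\to0$ and $\hat x^N\to u_p(t_k-t_m)$, which proves (12). □

Under Assumption 2.2, for any $y\in\operatorname{dom}T\cap C^\circ$ and any $m$, there is a PMDR sequence with $x^0=\dots=x^m=y$ and $E_m=0$. Indeed, take $e^k\in\alpha_kT(y)+R(y,y)$ for $k\le m$, and take exact steps afterwards. We say that this sequence is *launched from $y$ at time $m$*.

**Proposition 3.9.** *Let $\mu\ge1$, $Z\neq\emptyset$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. If every trajectory converges weakly, then every PMDR sequence converges weakly to a point of $Z$. Under Assumption 2.2 the converse holds. Both statements remain true with "strongly" in place of "weakly".*

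**Proof:** We use an elementary fact, valid for either mode of convergence. Suppose that for every $\epsilon>0$, a given sequence or curve is eventually within norm distance $\epsilon$ of a convergent one. Then it converges. Indeed, the limits of the approximants form a Cauchy family as $\epsilon\downarrow0$, and their limit is the required one.

Assume that all trajectories converge. Fix $z\in Z$ and $\epsilon>0$, and take $\beta$ from Lemma 3.7. For large $m$, apply (12) with

$$p=J_\beta x^m,\qquad p^*=(x^m-p)/\beta,\qquad M=2\sup_k\|x^k-z\|.$$

This $M$ is admissible because $\|p-z\|\le\|x^m-z\|$. The right side of (12) is at most

$$2(4\epsilon+2E_m)^2+128\,\epsilon^2\beta^{-2}\sum_{i>m}\lambda_i^2+2ME_m,$$

which tends to $32\epsilon^2$ as $m\to\infty$. For a suitable $m$, therefore, $\|x^k-u_p(t_k-t_m)\|\le6\epsilon$ for all $k\ge m$. It follows that $\{x^k\}$ converges to some $\bar x$.

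Now let $(p,p^*)$ be any point of the graph of $A$. Sum (9) up to $k$, divide by $t_k$, and let $k\to\infty$. This gives $\langle p^*,\bar x-p\rangle\le0$, so $0\in A(\bar x)$ by maximality.

For the converse, let $p^*\in A(p)$ and $\epsilon>0$. Choose $y\in\operatorname{dom}T\cap C^\circ$ with $\|y-p\|\le\epsilon$, and $m$ with $8\|p^*\|^2\sum_{i>m}\lambda_i^2\le2\epsilon^2$. By (12), the sequence launched from $y$ at time $m$ satisfies $\|x^k-u_p(t_k-t_m)\|\le2\epsilon$ for $k\ge m$. Hence, for $k>m$,

$$\|u_p(t)-x^k\|\le2\epsilon+\lambda_k\|p^*\|\qquad\text{when }t_{k-1}\le t+t_m<t_k.$$

Since $\{x^k\}$ converges and $\lambda_k\to0$, the elementary fact shows that $u_p$ converges. □

### 3.3. A necessary and sufficient condition

**Theorem 3.10.** *Suppose Assumptions 1.1 and 2.2 hold, $Z\neq\emptyset$, and $\mu\ge1$. For any positive stepsizes $\{\alpha_k\}$, the following are equivalent.*

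(a) *Every PMDR sequence converges weakly to a point of $Z$.*

(b) *Every classical proximal sequence $x^k=J_{\alpha_k}(x^{k-1}+e^k)$, with $x^0\in C$ and $\sum\|e^k\|<\infty$, converges weakly to a point of $Z$.*

(c) *At least one of the following holds:*

- (i) $\sum\alpha_k^2=\infty$;
- (ii) *$\sum\alpha_k=\infty$ and every trajectory of (4) converges weakly;*
- (iii) $\operatorname{dom}A=Z$.

*The implication (c) ⇒ (a) does not require Assumption 2.2.*

**Proof:** Assume (c). If (i) holds, Proposition 3.6 gives (a). If (ii) holds and (i) fails, Proposition 3.9 gives (a). If (iii) holds, then $x^k\in Z$ for $k\ge1$. As $Z$ is weakly closed, Lemma 3.1 and Opial's lemma give (a).

Now assume (a), and suppose (i) fails. If $\sum\alpha_k=\infty$, Proposition 3.9 gives (ii).

If $\sum\alpha_k<\infty$, take $p^*\in A(p)$ and $\epsilon>0$. Choose $m$ with $2\|p^*\|\sum_{i>m}\lambda_i\le\epsilon$, and launch a sequence at time $m$ from a point within $\epsilon$ of $p$. By (10) it stays within $2\epsilon$ of $p$, and so does its weak limit, which lies in $Z$. Since $Z$ is closed and $\epsilon$ is arbitrary, $p\in Z$. Thus (iii) holds.

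Finally, (b) is statement (a) for the classical regularization with stepsizes $(1+\mu)\alpha_k$. Condition (c) is unaffected by this scaling, so (b) and (c) are equivalent by Lemma 2.4 and the above. □

By Lemma 2.4, the whole theorem applies to every method and solvable problem of [20]. Case (i) includes all stepsizes bounded away from zero, as well as $\alpha_k=k^{-1/2}$.

Case (ii) lets us import results about (4). For example, suppose $T$ is the subdifferential of a closed proper convex function. Then so is $A$, by maximality. All trajectories converge weakly when $Z\neq\emptyset$, by Bruck's theorem [7], so $\sum\alpha_k=\infty$ suffices. For finite-dimensional convex minimization, results of this kind appear in [1, 3].

## 4. Examples of nonconvergence

We now allow any $\mu>0$, and show that neither parameter condition in Proposition 3.6 can be relaxed. We keep the notation $\lambda_k,t_k,\tau_k$, and write $\Delta^k=x^k-x^{k-1}$.

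### 4.1. Square-summable stepsizes

A rotation is the standard obstruction for the classical algorithm. It also defeats every coercive double regularization.

**Proposition 4.1.** *Let $\dim H\ge2$, let $\tilde R$ be a coercive double regularization, and let $\sum\alpha_k^2<\infty$. Then there are a continuous affine monotone $T$ with $Z\ne\emptyset$ and an exact PMDR sequence with no weak cluster point in $Z$.*

**Proof:** Let $C$ contain the closed ball of radius $3r>0$ about $z$. Let $Q$ be the rotation through a right angle on some two-dimensional subspace, extended by zero on its orthogonal complement. Put $T(x)=\omega Q(x-z)$, where $\omega>0$ satisfies $40\,\omega^2\sum\alpha_k^2\le\mu^2$. Then $z\in Z$.

Choose $x^0$ so that $x^0-z$ lies in the subspace and has norm $r$. By Lemma 2.4 there is an exact sequence, with

$$\alpha_kT(x^k)+g^k+\mu\Delta^k=0,\qquad g^k\in R(x^k,x^{k-1}).$$

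Testing (5) at the point $x^{k-1}$ gives $\langle\Delta^k,g^k\rangle\ge0$. Since $Q$ is skew, $\langle\Delta^k,T(x^k)\rangle=\langle\Delta^k,T(x^{k-1})\rangle$. Therefore

$$\|\Delta^k\|\le\alpha_k\omega\|x^{k-1}-z\|/\mu.$$

Let $\Pi$ be either the identity or the orthogonal projection onto the subspace, and set $w^k=\Pi(x^k-z)$. In both cases $w^k\perp T(x^k)$. If $\|x^k-z\|\le2r$, then (6) gives $\|g^k-\Delta^k\|\le\|\Delta^k\|^2/r$. Hence $(1+\mu)|\langle w^k,\Delta^k\rangle|\le2\|\Delta^k\|^2$, and

$$\big|\|w^k\|^2-\|w^{k-1}\|^2\big|=\big|2\langle w^k,\Delta^k\rangle-\|\Pi\Delta^k\|^2\big|\le5\|\Delta^k\|^2.$$

We claim that $r^2/2\le\|w^k\|^2\le3r^2/2$ for all $k$ and both choices of $\Pi$. This is true for $k=0$. If it holds at all indices below $k$, the choice of $\omega$ gives $\sum_{i\le k}\|\Delta^i\|^2\le r^2/10$. In particular $\|x^k-z\|\le2r$, and summing the last display proves the claim at $k$.

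The projection has finite rank. Every weak cluster point $\bar x$ therefore lies in $\operatorname{int}C$ and has $T(\bar x)\ne0$, so $\bar x\notin Z$. □

### 4.2. The log-quadratic kernel with $\mu\le1$

Let $H=L^2(\mathbb R)$, let $C$ be the cone of nonnegative functions, and let $Tx=x'$ on the Sobolev space $H^1(\mathbb R)$. This operator is skew-adjoint, and so maximal monotone. The resolvent $(I+\lambda T)^{-1}$ is convolution with the probability density

$$\kappa_\lambda(s)=\lambda^{-1}e^{-s/\lambda}\mathbf 1_{s>0},$$

which has mean $\lambda$ and variance $\lambda^2$. The resolvent preserves $C$, so Assumption 1.1 holds. A solution of (1) has $x'\ge0$ and lies in $L^2$, so $Z=\{0\}$.

Let $C^\circ$ consist of the everywhere positive $y\in H^1(\mathbb R)$ such that $y'\le cy$ almost everywhere, for some constant $c\ge0$ depending on $y$. We use the log-quadratic regularization $R(x,y)=y-y^2/x$, taken to be empty if this function is not in $L^2$. It satisfies (5), because pointwise

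$$(z-y)(x-y)-(z-x)(y-y^2/x)=z(x-y)^2/x\ge0.$$

**Proposition 4.2.** *In this setting, let $0<\mu\le1$ and $\theta=(1-\mu)/(1+\mu)$. Then Assumption 2.2 holds. If $\sum\alpha_k^2=\infty$, the exact PMDR sequence starting from $x^0(s)=e^{-|s|}$ satisfies*

$$\|x^k\|^2=1+\theta\sum_{i=1}^k\|\Delta^i\|^2,\qquad\sum_{i=1}^\infty\|\Delta^i\|^2=\infty.\tag{13}$$

*Thus $\|x^k\|\to\infty$ if $\mu<1$, and $\|x^k\|\equiv1$ if $\mu=1$.*

**Proof:** We have $R(y,y)=0$. The functions $\psi+\epsilon e^{-|\cdot|}$, with $\epsilon>0$ and $\psi\ge0$ smooth and compactly supported, belong to $C^\circ$ and are dense in $C$. This proves Assumption 2.2.2.

For Assumption 2.2.1, let $y\in C^\circ$ with $y'\le cy$, and let $\alpha>0$. Put $a=1/(1+\alpha c)$. The map $B(x)=-y^2/\max\{x,ay\}$ is monotone and Lipschitz on all of $H$. By Proposition 2.3, some $x\in H^1(\mathbb R)$ solves

$$\alpha x'+B(x)+\mu x=(\mu-1)y.$$

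Let $w=ay-x$. Almost everywhere on $\{w>0\}$ we have $B(x)=-y/a$, and so

$$\alpha w'+\mu w\le\big(a\alpha c+a\mu+1-\mu-1/a\big)y\le0.$$

Multiply by $w_+=\max\{w,0\}$ and integrate. Since $\int w'w_+=0$, we obtain $w_+=0$. Thus $x\ge ay$, $B(x)=-y^2/x$, and $0=\alpha Tx+\tilde R(x,y)$. Moreover $\alpha x'\le y^2/x\le x/a^2$, so $x\in C^\circ$. This solution is unique, because $\tilde R(\cdot,y)$ is strongly monotone.

Now consider the exact sequence, and put $q_k=(x^k)^2\in W^{1,1}(\mathbb R)$. Multiplying the $k$th equation by $2x^k/(1+\mu)$ gives

$$\lambda_kq_k'+q_k=q_{k-1}+\theta(\Delta^k)^2.\tag{14}$$

Integration yields the first identity in (13).

Equation (14) also gives $q_k=\kappa_{\lambda_k}*\big(q_{k-1}+\theta(\Delta^k)^2\big)$, and hence

$$q_k\ge\kappa_{\lambda_k}*\dots*\kappa_{\lambda_1}*q_0.$$

The right side is a probability density with mean $t_k$ and variance $\sigma_k^2=\tau_k+\frac12$. By Chebyshev's inequality, $q_k$ has integral at least $3/4$ over the interval $[t_k-2\sigma_k,\,t_k+2\sigma_k]$.

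Let $\chi$ be the continuous function that is 0 to the left of this interval, 1 to its right, and affine on it. Multiply (14) by $\chi$ and integrate by parts. Since $\theta\ge0$ and $0\le\chi\le1$,

$$\frac{3\lambda_k}{16\sigma_k}\le\lambda_k\int\chi'q_k\le\int\chi\,(q_k-q_{k-1})\le\|\Delta^k\|\big(\|x^k\|+\|x^{k-1}\|\big).$$

Suppose $\sum\|\Delta^k\|^2$ were finite. Then $\{x^k\}$ would be bounded by the first identity in (13), and so $\sum\lambda_k^2/\sigma_k^2$ would be finite. But for every $m$,

$$\sum_{m<i\le k}\frac{\lambda_i^2}{\sigma_i^2}\ge\frac{\tau_k-\tau_m}{\tau_k+1/2}\to1\qquad(k\to\infty),$$

a contradiction. □

At $\mu=1$, this sequence converges weakly to 0 by Proposition 3.6, although its successive differences are not square summable. It does not converge strongly.

The classical algorithm does converge strongly on this problem. From a point of $C$, its exact steps multiply the Fourier transform by a factor of modulus $\prod_i(1+\alpha_i^2\xi^2)^{-1/2}$, which tends to zero for $\xi\neq0$. Summable errors do not affect this conclusion, because the resolvents are nonexpansive. Hence "weakly" cannot be replaced by "strongly" in the equivalence of (a) and (b) in Theorem 3.10.

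**Corollary 4.3.** *Fix $\mu>0$ and positive stepsizes $\{\alpha_k\}$. The following are equivalent.*

(a) *For every Hilbert space, every solvable problem (1) satisfying Assumption 1.1, and every double regularization with weight $\mu$, all PMDR sequences converge weakly to a solution.*

(b) *$\mu\ge1$ and $\sum\alpha_k^2=\infty$.*

*If (b) fails, then (a) fails for an exact log-quadratic method with an affine operator.*

**Proof:** Proposition 3.6 shows that (b) implies (a). If $\sum\alpha_k^2<\infty$, apply Proposition 4.1 to the log-quadratic regularization on $\mathbb R^2_+$. If $\sum\alpha_k^2=\infty$ and $\mu<1$, apply Proposition 4.2. □

## 5. Penalties and multiplier methods

Definition 2.1 requires neither separability nor a potential, which allows a simple treatment of the semidefinite cone. Let $H$ be the space of symmetric $n\times n$ matrices with $\langle X,Y\rangle=\operatorname{tr}XY$, and let $C=\{X\succeq0\}$. For $U\in H$ and $Y\succ0$, we read the log-quadratic penalty derivative of [3, 20] as a matrix formula:

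$$P'(U,Y)=\frac{V+(V^2+4\mu Y^2)^{1/2}}{2\mu},\qquad V=U+(\mu-1)Y.\tag{15}$$

The matrix under the root is positive definite, so $P'(\cdot,Y)$ is infinitely differentiable on all of $H$.

Write $X\circ Y=(XY+YX)/2$. For $X\succ0$, the Lyapunov equation $X\circ K=W$ has the unique solution $K=2\int_0^\infty e^{-tX}We^{-tX}dt$. This solution is positive (semi)definite when $W$ is, and $\langle X,K\rangle=\operatorname{tr}W$. For $X,Y\succ0$, define

$$R(X,Y)=Y-K,\qquad\text{where }X\circ K=Y^2.$$

Square-root reformulations of equations like $X\circ K=W$ are known in weighted complementarity [9]. The monotonicity computation below is of the kind used to prove existence of interior-point search directions [19].

**Lemma 5.1.** *For each $\mu>0$, $\tilde R$ is a coercive double regularization, and $\tilde R(\cdot,Y)^{-1}=P'(\cdot,Y)$.*

**Proof:** The matrix $B=X-Y-R(X,Y)=X-2Y+K$ satisfies $X\circ B=(X-Y)^2$. Hence $B\succeq0$ and $\langle X,B\rangle=\|X-Y\|^2$. For $W\succeq0$, we obtain $\langle W-X,-B\rangle\le\|X-Y\|^2$, which is (6).

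For $X\succ0$, the equation $\tilde R(X,Y)=U$ says that $K=\mu X-V$. This is equivalent to $\mu X^2-X\circ V=Y^2$, and thus to

$$(2\mu X-V)^2=V^2+4\mu Y^2.$$

If it holds, then $2\mu X-V=\mu X+K\succ0$, so $X=P'(U,Y)$.

Conversely, $X=P'(U,Y)$ satisfies the displayed equation, and we need only check that $X\succ0$. Let $S=(V^2+4\mu Y^2)^{1/2}$. If $(V+S)\xi=\nu\xi$ with $\xi\neq0$ and $\nu\le0$, then $\|V\xi\|=\|S\xi-\nu\xi\|\ge\|S\xi\|$. This contradicts $S^2\succ V^2$.

It remains to prove maximal monotonicity. Let $\dot K$ be the derivative of $K$ as $X$ moves in a direction $D$, and write $D=X\circ G$ with $G\in H$. Then $X\circ\dot K=-K\circ D$, so

$$\langle D,\dot K\rangle=-\langle K\circ G,\,X\circ G\rangle=-\tfrac12\operatorname{tr}(KGXG)-\tfrac12\operatorname{tr}(G^2Y^2)\le0.$$

Thus $\tilde R(\cdot,Y)$ is monotone on the convex set $\operatorname{int}C$. Its inverse is monotone, continuous and defined everywhere, so both are maximal. □

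The resulting multiplier method for (2) starts from $Y^0\succ0$ and computes $X^k\in H$ and $Y^k$ from

$$F(X^k)=P'(-\alpha_kX^k,Y^{k-1}),\qquad Y^k=P'(-\alpha_kX^k,Y^{k-1}).\tag{16}$$

The first equation is unconstrained and as smooth as $F$.

**Proposition 5.2.** *Let $F:H\to H$ be continuous and monotone, with $F(\hat X)\succ0$ for some $\hat X\in H$. Suppose (2) has a solution and $\mu\ge1$. Then each step of (16) is solvable. If $\sum\alpha_k^2=\infty$, then $Y^k\to F(X^*)$ for some solution $X^*$ of (2). If $\inf\alpha_k>0$, then in addition $\{X^k\}$ is bounded and all its limit points solve (2).*

**Proof:** Take $T=F^{-1}$, which is maximal monotone, and put $\hat Y=F(\hat X)\in\operatorname{dom}T\cap\operatorname{int}C$. Then $Z$ consists of the matrices $F(X^*)$ with $X^*$ solving (2). By Lemma 5.1, (16) is the exact PMDR for $\{Y^k\}$, with $v^k=X^k$. Lemma 2.4 gives solvability, and Proposition 3.6 gives $Y^k\to Y^*\in Z$.

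Now let $\inf\alpha_k>0$. By (8),

$$\langle X^k,Y^k-W\rangle\le\frac{\|Y^{k-1}-W\|^2-\|Y^k-W\|^2}{2\lambda_k}\qquad\forall\,W\succeq0.\tag{17}$$

The right side tends to zero uniformly for bounded $W$. Maximizing over a ball of radius $r>0$ about $\hat Y$ contained in $C$, we get

$$r\|X^k\|\le o(1)-\langle X^k,Y^k-\hat Y\rangle\le o(1)-\langle\hat X,Y^k-\hat Y\rangle,$$

where the second inequality uses monotonicity of $F$. So $\{X^k\}$ is bounded.

Any limit point $\bar X$ has $F(\bar X)=Y^*$, and (17) gives $\langle\bar X,Y^*-W\rangle\le0$ for all $W\succeq0$. Hence $\bar X\succeq0$ and $\langle\bar X,Y^*\rangle=0$. □
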